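# Optimal local convergence ball for variants of Chebyshev–Halley methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence of the Wang–Kou variants of Chebyshev–Halley methods, with parameters $\alpha,\delta,\theta$, for twice Fréchet differentiable operators between Banach spaces. The first derivative is assumed to be invertible at the solution and to satisfy a center-Lipschitz and a restricted Lipschitz condition. We obtain a convergence ball and cubic error bounds for all parameter values, without the bound on $F'$ and the restriction on $\alpha$ used by Argyros and George. For real spaces and all real parameters, our bounds are the exact worst-case errors of one step over this class of operators. In that setting our ball is the largest in which the iterates are guaranteed to be defined and to remain. If moreover $\alpha,\delta\ge0\ge\theta$, convergence itself cannot be guaranteed in any larger ball. Numerical examples are included.

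*2020 Mathematics Subject Classification:* 65J15, 65H10, 47J25.

*Key words and phrases:* Chebyshev–Halley method, local convergence, optimal radius, Banach space, center-Lipschitz condition.

## 1. Introduction

Let $X,Y$ be Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be twice Fréchet differentiable. We ask how far from a solution $x^*$ of

$$F(x)=0\tag{1.1}$$

an iterative method may safely be started. For Newton's method, if $F'(x^*)^{-1}F'$ has Lipschitz constant $L$, the answer is $2/(3L)$, and this radius is best possible [11, 13, 14]. Argyros [1] showed that a smaller center-Lipschitz constant $L_0$ yields a larger radius.

Gutiérrez and Hernández [8] studied the third order Chebyshev–Halley family, which requires the inverse of $I-\delta L_F(x_n)$, where

$$L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x).$$

Wang and Kou [15] replaced this inverse by a polynomial and added a second substep. In the form given in [2], their method is

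$$\begin{aligned}z_n&=x_n-(I+A_n)F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-(I+B_n)F'(x_n)^{-1}F(z_n),\end{aligned}\tag{1.2}$$

where $\alpha,\delta,\theta\in\mathbb K$ and

$$\begin{aligned}A_n&=\frac\alpha2L_F(x_n)+\frac\delta2L_F(x_n)^2+\frac{\delta^2}2L_F(x_n)^3,\\ B_n&=L_F(x_n)+\theta F'(x_n)^{-1}F''(x_n)F'(x_n)^{-1}F(z_n).\end{aligned}$$

The analysis in [15] is semilocal and assumes a modulus of continuity for $F''$.

The closest earlier result is the local theorem of Argyros and George [2, Theorem 2.1]. It uses the constants $L_0$ and $L$, a bound $\|F'(x^*)^{-1}F'(x)\|\le M$, and the restriction $|\alpha|<2/(ML)$. It states a sufficient radius and an error estimate which is only quadratic when $\alpha\neq0$. Sufficient radii for related multi-step methods are given in [3–5]. Optimal radii have been found for some one-step methods of Euler–Halley type by Huang and Ma [10] and Huang [9], under higher order Lipschitz conditions. We know of no earlier optimal local result for the family (1.2).

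We keep only the hypotheses of [2] involving $L_0$ and $L$, and obtain the following improvements.

1. A convergence ball and cubic error bounds hold for all $\alpha,\delta,\theta$, with no constant $M$ (Theorem 2.2). The order three cannot be raised under these hypotheses (Example 3.6).
2. For real spaces and all real parameters, the bounds for both substeps are exact over the class of operators considered (Theorem 3.3). No larger ball is guaranteed to be mapped into itself by the method (Corollary 3.4).
3. For real spaces and $\alpha,\delta\ge0\ge\theta$, no larger ball guarantees convergence, even if the iterates are allowed to leave it (Theorem 3.5).

The lower bounds also show that a factor is missing from one of the majorizing functions in [2] (Example 4.4). We therefore compare our result with the corrected form of that theorem.

Taking norms directly in (1.2) does not give the exact error in general, because for $\theta>0$ some terms cancel in every Banach space. We expand the error and collect like terms first. We then show, in an $\ell_1$ space indexed by trees, that no further cancellation is forced.

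Expansions indexed by trees are familiar from Butcher's work [6]. Realizing worst-case data by an actual function is the principle of performance estimation [7], which was applied to univariate second order methods in [12]. Proving optimality of a radius by a periodic orbit of a scalar function is classical [13, 14, 9].

Section 2 contains the local convergence analysis, Section 3 its optimality, and Section 4 the numerical examples.

## 2. Local convergence

We begin with the parameters and scalar functions. Let $0<L_0\le L$ and $0<R\le\infty$. Put

$$p_0=1,\quad p_1=\frac\alpha2,\quad p_2=\frac\delta2,\quad p_3=\frac{\delta^2}2,\quad p_4=0,$$

$$c=\int_0^1\min\{L(1-\tau),\,L_0(1+\tau)\}\,d\tau=\frac{L_0(3L-L_0)}{2(L+L_0)}.\tag{2.1}$$

Define the following functions of $t\in[0,1/L_0)$, whose argument we usually omit:

$$a=L_0t,\qquad q=1-a,\qquad b_0=ct^2,\qquad \nu=t+\frac{b_0}q,\qquad k=\frac{L\nu}q,$$

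$$b_j=L\nu^2k^{j-1}\quad(j=1,2,3),\qquad s=\frac1q\sum_{j=0}^3|p_j|b_j,$$

$$\gamma=\frac{L_0s^2}2,\qquad V=\frac{s+\gamma}q,\qquad \omega=\frac\gamma q+\frac1{q^2}\sum_{j=1}^3|p_j|b_j.$$

For integers $m\ge0$ and $i,l\ge1$, and for $j=1,2,3$, let

$$\begin{aligned}\lambda_0(m,l)&=2mp_1+l,&\mu_0(m,i,l)&=mp_1+\tfrac12(i+l)-\theta il,\\ \lambda_j(m,l)&=mp_{j+1}+lp_j,&\mu_j(m,i,l)&=mp_{j+1}+lp_j(1-2\theta i).\end{aligned}$$

Our error function is

$$\Phi(t)=\sum_{m\ge0}a^mC_m(t),\tag{2.2}$$

where

$$\begin{aligned}C_m={}&\gamma+mb_0+L\Big[m|p_1|t^2+\frac{t\gamma}q+|\theta|\omega^2+\frac{b_0\gamma}q\sum_{i\ge1}|1-2\theta i|a^{i-1}\Big]\\&+L\sum_{j=0}^3b_j\Big[t\sum_{l\ge1}|\lambda_j(m,l)|a^{l-1}+b_0\sum_{i,l\ge1}|\mu_j(m,i,l)|a^{i+l-2}\Big].\end{aligned}\tag{2.3}$$

These series converge because $a<1$ and their coefficients grow polynomially. We also use the rational function

$$\bar\Phi(t)=\frac{as+\gamma}q+kV+\frac{|\theta|LV^2}q.\tag{2.4}$$

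Both $s$ and $\Phi$ are power series in $t$ with nonnegative coefficients, and

$$s(t)=\Big(c+\frac{|\alpha|L}2\Big)t^2+O(t^3),\qquad \Phi(t)=(L+L_0)\Big(c+\frac{|\alpha|L}2\Big)t^3+O(t^4).$$

Since $s\ge b_0/q$ and $\Phi\ge\gamma$, both tend to $+\infty$ as $t\to(1/L_0)^-$. If $R<\infty$, let $r_1$ be the unique solution of $s(t)=R$. If $R=\infty$, let $r_1=1/L_0$. Let $r_2$ be the unique solution of $\Phi(t)=t$ in $(0,1/L_0)$, and set

$$r=\min\{R,r_1,r_2\}.\tag{2.5}$$

The numbers $R$ and $r_1$ only serve to keep $x_n$ and $z_n$ in $D$. As $\Phi(t)/t^3$ is nondecreasing,

$$\Phi(t)\le t^3/r_2^2\qquad(0\le t\le r_2).\tag{2.6}$$

The following lemma isolates the algebra of one step.

**Lemma 2.1.** *Let $x,f_0,\eta\in X$, let $E\in L(X,X)$ with $\|E\|<1$, and let $H:X\times X\to X$ be bounded, bilinear and symmetric. Put $\Gamma=(I-E)^{-1}$ and*

$$\begin{gathered}u=x+\Gamma f_0,\qquad f_1=H(u,u),\qquad f_{j+1}=H(u,\Gamma f_j)\quad(j=1,2),\\ z=-\Gamma\sum_{j=0}^3p_jf_j,\qquad y=\Gamma(\eta-z),\\ x^+=\Gamma\big[\eta-Ez+H(u,y)-\theta H(y,y)\big].\end{gathered}\tag{2.7}$$

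(i) *Write $f_{j,l}=E^{l-1}f_j$ and $w=\Gamma\eta+\Gamma^2\sum_{j=1}^3p_jf_j$. Then $x^+=\sum_{m\ge0}E^md_m$, where*

$$\begin{aligned}d_m={}&\eta+mf_0+mp_1H(x,x)+H(x,\Gamma\eta)-\theta H(w,w)+\sum_{i\ge1}(1-2\theta i)H(f_{0,i},\Gamma\eta)\\&+\sum_{j=0}^3\Big[\sum_{l\ge1}\lambda_j(m,l)H(x,f_{j,l})+\sum_{i,l\ge1}\mu_j(m,i,l)H(f_{0,i},f_{j,l})\Big].\end{aligned}\tag{2.8}$$

(ii) *Let $0\le t<1/L_0$. If $\|x\|\le t$, $\|E\|\le a$, $\|f_0\|\le b_0$ and $\|H\|\le L$, then $\|z\|\le s(t)$. If also $\|\eta\|\le\gamma$, then $\|x^+\|\le\Phi(t)$.*

(iii) *We have $\Phi\le\bar\Phi$, with equality if $\alpha,\delta\ge0\ge\theta$.*

*Proof.* (i) Since $\Gamma=\sum_{m\ge0}E^m$ and $E\Gamma^2=\sum_{m\ge0}mE^m$, we have $x^+=\sum_mE^md_m$ with

$$d_m=\eta+m\sum_{j=0}^3p_jf_j+H(u,y)-\theta H(y,y).$$

Moreover, $u=x+\sum_if_{0,i}$, $\Gamma^2f_j=\sum_llf_{j,l}$ and $y=\Gamma^2f_0+w$. Hence, with absolutely convergent series,

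$$\begin{aligned}f_1&=H(x,x)+2\sum_lH(x,f_{0,l})+\sum_{i,l}H(f_{0,i},f_{0,l}),\\ f_{j+1}&=\sum_lH(x,f_{j,l})+\sum_{i,l}H(f_{0,i},f_{j,l})\qquad(j=1,2),\\ H(u,y)&=H(x,\Gamma\eta)+\sum_iH(f_{0,i},\Gamma\eta)+\sum_{j=0}^3p_j\sum_ll\Big[H(x,f_{j,l})+\sum_iH(f_{0,i},f_{j,l})\Big],\\ H(y,y)&=H(w,w)+\sum_{i,l}il\,H(f_{0,i},f_{0,l})+2\sum_ii\Big[H(f_{0,i},\Gamma\eta)+\sum_{j=1}^3p_j\sum_ll\,H(f_{0,i},f_{j,l})\Big].\end{aligned}$$

Collecting terms and symmetrizing the coefficient of $H(f_{0,i},f_{0,l})$ in $i,l$ gives (2.8).

(ii) We obtain successively $\|\Gamma\|\le1/q$, $\|u\|\le\nu$, $\|f_{j,l}\|\le a^{l-1}b_j$ and $\|z\|\le s$. If $\|\eta\|\le\gamma$, then $\|w\|\le\omega$, and each summand of (2.8) is bounded in norm by the corresponding summand of (2.3).

(iii) Let $\alpha,\delta\ge0\ge\theta$ and take the scalar data

$$X=\mathbb R,\quad x=t,\quad E=a,\quad f_0=b_0,\quad H(v,v')=Lvv',\quad \eta=\gamma.\tag{2.9}$$

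Then $f_j=b_j$, $z=-s$, $y=V$ and $w=\omega$, so (2.7) gives $x^+=\bar\Phi(t)$. All coefficients in (2.8) are nonnegative, so $d_m=C_m$ and also $x^+=\Phi(t)$.

For general parameters, replacing $(\alpha,\delta,\theta)$ by $(|\alpha|,|\delta|,-|\theta|)$ leaves $\bar\Phi$ unchanged and decreases no summand of (2.3). ∎

Let $U(x,\rho)$ denote the open ball with center $x$ and radius $\rho$. We can now state the local convergence result.

**Theorem 2.2.** *Let $F:D\subseteq X\to Y$ be twice Fréchet differentiable, and let $\alpha,\delta,\theta\in\mathbb K$ be arbitrary. Suppose that there are $x^*\in D$, $0<L_0\le L$ and $0<R\le\infty$ such that*

$$F(x^*)=0,\qquad F'(x^*)^{-1}\in L(Y,X),\qquad U(x^*,R)\subseteq D,\tag{2.10}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|\quad\text{for }x\in D,\tag{2.11}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(v))\|\le L\|x-v\|\quad\text{for }x,v\in D_0,\tag{2.12}$$

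*where $D_0=D\cap U(x^*,1/L_0)$. Let $r$ be given by (2.5). Then for every $x_0\in U(x^*,r)$ method (1.2) is well defined, and $\{x_n\}$ stays in $U(x^*,r)$ and converges to $x^*$. With $t_n=\|x_n-x^*\|$,*

$$\|z_n-x^*\|\le s(t_n),\qquad t_{n+1}\le\Phi(t_n)\le\frac{t_n^3}{r_2^2},\tag{2.13}$$

$$t_n\le r_2\,(t_0/r_2)^{3^n}.\tag{2.14}$$

*Equation (1.1) has no other solution in $D\cap U(x^*,2/L_0)$.*

*Proof.* The method commutes with translations and is unchanged when $F$ is replaced by $F'(x^*)^{-1}F$. We may therefore assume that $Y=X$, $x^*=0$ and $F'(0)=I$.

Suppose that $x=x_n$ has norm $t<r$. Then $x\in D_0$. Put

$$E=I-F'(x),\qquad H=F''(x),\qquad f_0=F(x)-F'(x)x.\tag{2.15}$$

By (2.11), $\|E\|\le a<1$, so $\Gamma=F'(x)^{-1}$ exists. The second Fréchet derivative $H$ is symmetric, and $\|H\|\le L$ by (2.12), since $D_0$ is open.

For $0\le\tau\le1$, conditions (2.11) and (2.12) give

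$$\|F'(\tau x)-F'(x)\|\le t\min\{L(1-\tau),\,L_0(1+\tau)\}.$$

Since $f_0=\int_0^1(F'(\tau x)-F'(x))x\,d\tau$, it follows from (2.1) that $\|f_0\|\le b_0$.

In the notation (2.7), $u=\Gamma F(x)$ and $L_F(x)^ju=\Gamma f_j$ for $j=1,2,3$. Thus $z_n=z$, and Lemma 2.1(ii) gives $\|z\|\le s(t)<R$. In particular $z\in D$, so $x_{n+1}$ is defined. Set

$$\eta=z-F(z)=\int_0^1(I-F'(\tau z))z\,d\tau.\tag{2.16}$$

By (2.11), $\|\eta\|\le L_0\|z\|^2/2\le\gamma$. Now $y=-\Gamma F(z)$ and $z+y=\Gamma(\eta-Ez)$, so

$$x_{n+1}=z+y+\Gamma H(u,y)-\theta\Gamma H(y,y)=x^+.$$

Lemma 2.1(ii) and (2.6) yield (2.13). In particular $t_{n+1}\le t_n<r$. By induction, (2.13) and (2.14) hold for all $n$, and hence $x_n\to0$.

For uniqueness we use the standard argument [2, 14]. Let $F(y^*)=0$ with $y^*\in D$ and $\|y^*\|<2/L_0$. The operator $Q=\int_0^1F'(\tau y^*)\,d\tau$ satisfies $\|Q-I\|\le L_0\|y^*\|/2<1$ and $Qy^*=0$. Therefore $y^*=0$. ∎

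**Remark 2.3.** (a) If (2.11) and (2.12) hold with $L<L_0$, the theorem applies with $D_0$, $L$ and $\min\{R,1/L_0\}$ in place of $D$, $L_0$ and $R$.

(b) The positive solution of the rational equation $\bar\Phi(t)=t$ is always a lower bound for $r_2$, and it equals $r_2$ if $\alpha,\delta\ge0\ge\theta$. For $\theta>0$ we have $\Phi(t)<\bar\Phi(t)$ when $t>0$, since $|1-2\theta|<1+2\theta$. Thus, for $\alpha,\delta\ge0$, a positive $\theta$ gives a strictly larger $r_2$ than $-\theta$ does.

(c) Suppose, as in [2], that also $\|F'(x^*)^{-1}F'(x)\|\le M$ on $D_0$. In [2, (2.18)], the factor $Mt/q$ multiplying $\|A_0\|$ is omitted. With this factor restored, the majorizing functions of [2] become

$$\begin{aligned}\hat g_1&=\frac{Lt}{2q}+\frac Mq\sum_{j=1}^3|p_j|\Big(\frac{MLt}{q^2}\Big)^j,\\ \hat g_2&=\frac{L\hat g_1^2t}{2q}+\frac{ML_0(1+\hat g_1)\hat g_1t}{q^2}+\frac{M^3L(1+|\theta|\hat g_1)\hat g_1t}{q^3}.\end{aligned}$$

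The corrected radius $\hat r$ is the first point at which one of them equals $1$.

Let $t>0$, $\hat g_1(t)\le1$ and $M\ge1+L_0t/2$. The last inequality is automatic if $M\ge3/2$. From $c\le\min\{L/2,3L_0/2\}$ we obtain successively

$$\nu\le Mt/q,\qquad s\le t\hat g_1,\qquad V\le Mt\hat g_1/q,\qquad \Phi\le\bar\Phi<t\hat g_2.$$

In particular, if $M\ge3/2$, then $r_2>\hat r$, and $r\ge\hat r$ whenever $R\ge\hat r$.

For smaller $M$, one can also use $\|u\|\le Mt/q$ and $\|y\|\le M\|z\|/q$ in (2.7). This replaces $\nu$ and $V$ in the formulas for $s$ and $\bar\Phi$ by $\min\{\nu,Mt/q\}$ and $\min\{V,Ms/q\}$. The modified bounds again satisfy $s\le t\hat g_1$ and $\bar\Phi<t\hat g_2$.

## 3. Optimality

In this section all spaces and parameters are real. Optimality refers to the class of operators defined by (2.10)–(2.12), with $L_0,L,R$ fixed.

For $\kappa\ge1$, call $F$ *$\kappa$-admissible* if it is a $C^\infty$ map of a finite-dimensional normed space into itself such that $F(0)=0$ and

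$$\|F'(v)-I\|\le\kappa L_0\|v\|,\qquad\|F''(v)\|\le\kappa L\qquad\text{for all }v.$$

The restriction of a $1$-admissible map to $D=U(0,R)$ satisfies (2.10)–(2.12) with $x^*=0$. If $F$ is $\kappa$-admissible, then

$$F_\kappa(v)=\kappa F(v/\kappa)\tag{3.1}$$

is $1$-admissible. The points $z_n,x_n$ generated for $F_\kappa$ from $\kappa x_0$ are $\kappa$ times those generated for $F$ from $x_0$.

We need two interpolation lemmas.

**Lemma 3.1.** *Let $t,s>0$ and $\kappa>1$. There is $g\in C^\infty(\mathbb R)$ such that $|g'(\sigma)|\le\kappa L_0|\sigma|$ and $|g''(\sigma)|\le\kappa L$ for all $\sigma$, and*

$$g(0)=0,\qquad g'(t)=-L_0t,\qquad g(t)-tg'(t)=ct^2,\qquad g(-s)=-L_0s^2/2.$$

*Proof.* Define

$$h_0(\sigma)=\begin{cases}\min\{L_0|\sigma|,\,-L_0t+L(t-\sigma)\},&\sigma\le t,\\-L_0t,&\sigma\ge t.\end{cases}$$

This function is $L$-Lipschitz, and it is $L_0$-Lipschitz near $0$. It satisfies $|h_0(\sigma)|\le L_0|\sigma|$ and equals $L_0|\sigma|$ for $\sigma\le0$. By (2.1), its primitive $\int_0^\sigma h_0$ satisfies the four required equalities.

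The mollifications $h_\varepsilon$ of $h_0$ converge to $h_0$ uniformly on $\mathbb R$. For small $\varepsilon$ they satisfy $|h_\varepsilon'|\le L$ on $\mathbb R$ and $|h_\varepsilon'|\le L_0$ on a fixed open interval $J\ni0$. The four functionals

$$h\mapsto h(0),\qquad h\mapsto h(t),\qquad h\mapsto\int_0^th,\qquad h\mapsto\int_{-s}^0h$$

are linearly independent on $C_c^\infty(\mathbb R)$. We can therefore add to $h_\varepsilon$ a combination of four fixed test functions, with coefficients tending to $0$, so that these functionals take the same values on the resulting function $h$ as on $h_0$.

For small $\varepsilon$ we have $|h'|\le\kappa L$. The bound $|h(\sigma)|\le\kappa L_0|\sigma|$ holds on $J$ because $h(0)=0$ and $|h'|\le\kappa L_0$ there. It holds outside $J$ by uniform convergence. Take $g(\sigma)=\int_0^\sigma h$. ∎

The next lemma uses the standard logarithmic cut-off to prescribe the second derivative at one point.

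**Lemma 3.2.** *Let $G:X\to X$ be $\kappa'$-admissible, let $\kappa>\kappa'$ and $x\ne0$, and let $H:X\times X\to X$ be symmetric and bilinear with $\|H\|\le L$. For every $\varepsilon>0$ there is a $\kappa$-admissible map $F$ such that $F=G$ outside $U(x,\varepsilon)$, $\|F'-G'\|\le\varepsilon$ everywhere, and*

$$F(x)=G(x),\qquad F'(x)=G'(x),\qquad F''(x)=H.$$

*Proof.* Fix a Euclidean norm $|\cdot|$ on $X$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_n(v)=\chi(n^{-1}\ln|v|)$ and $\chi_n(0)=1$. Then $\chi_n$ is smooth, equals $1$ near $0$, and vanishes for $|v|\ge e^{-n}$. Since the two norms on $X$ are equivalent,

$$\|v\|\,\|\chi_n'(v)\|+\|v\|^2\|\chi_n''(v)\|=O(1/n)$$

uniformly in $v$. Define

$$F(x+v)=G(x+v)+\tfrac12\chi_n(v)\,(H-G''(x))(v,v).$$

The three equalities at $x$ hold. Uniformly for $|v|\le e^{-n}$, as $n\to\infty$,

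$$F'(x+v)=G'(x+v)+o(1),$$

$$F''(x+v)=(1-\chi_n(v))G''(x)+\chi_n(v)H+o(1).$$

The convex combination on the right has norm at most $\kappa'L$, and $\|x+v\|$ is bounded away from $0$. Hence $F$ has all the required properties for large $n$. ∎

We now show that neither $s$ nor $\Phi$ can be lowered in (2.13).

**Theorem 3.3.** *Let $\alpha,\delta,\theta\in\mathbb R$, $0<L_0\le L$, $0<t<1/L_0$ and $\varepsilon>0$. There are a $1$-admissible map $F$ and a point $x_0$ with $\|x_0\|=t$ for which method (1.2) gives*

$$\|z_0\|>s(t)-\varepsilon,\qquad\|x_1\|>\Phi(t)-\varepsilon.$$

*Proof. Step 1: data giving equality in Lemma 2.1(ii).* Let $\mathcal T$ be the set of formal expressions (trees) built from two symbols $\xi,\zeta$ by a unary operation $\tau\mapsto S\tau$ and a binary operation $(\sigma,\tau)\mapsto[\sigma,\tau]$. The only relation imposed is $[\sigma,\tau]=[\tau,\sigma]$. On $\ell_1(\mathcal T)$, with unit vectors $e_\tau$, define

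$$Se_\tau=e_{S\tau},\qquad E=aS,\qquad H(e_\sigma,e_\tau)=Le_{[\sigma,\tau]}.$$

Then $S$ is an isometry, $H$ is symmetric and $\|H\|=L$. Moreover,

$$\|H(v,v')\|=L\|v\|\,\|v'\|\qquad\text{if }v,v'\ge0\text{ or }v=v'.\tag{3.2}$$

In the second case this holds because the coordinates of $H(v,v)$ are $Lv_\sigma^2$ and $2Lv_\sigma v_\tau$.

Apply (2.7) with

$$x=te_\xi,\qquad f_0=b_0e_{S\xi},\qquad\eta=\gamma e_\zeta.$$

The vectors $u$, $f_{j,l}$ and $\Gamma\eta$ are nonnegative, with norms $\nu$, $a^{l-1}b_j$ and $\gamma/q$ respectively. The vectors

$$x,\qquad\Gamma\eta,\qquad f_{j,l}\quad(0\le j\le3,\ l\ge1)\tag{3.3}$$

have pairwise disjoint supports. Indeed, $x$ is supported on $\xi$, $f_{0,l}$ on $S^l\xi$, and $\Gamma\eta$ on the trees $S^i\zeta$ with $i\ge0$. For $j\ge1$, each tree in the support of $f_{j,l}$ contains exactly $j$ brackets and begins with exactly $l-1$ letters $S$. Consequently, $\|z\|=s$, $\|w\|=\omega$ and $z_\xi=0$.

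Consider the summands of (2.8). The first two are supported on $\zeta$ and $S\xi$, and the others on trees of the form $[\sigma,\tau]$. Apart from $H(w,w)$, each of the latter pairs $x$ or some $f_{0,i}$ with a vector from (3.3). Different unordered pairs give disjoint supports. The only pairs that occur twice are $\{f_{0,i},f_{0,l}\}$ with $i\ne l$, and the two occurrences have the same coefficient. The support of $w$ misses those of $x$ and of all $f_{0,i}$, so $H(w,w)$ overlaps no other summand.

By (3.2), it follows that $\|d_m\|=C_m$. The vectors $E^md_m$ are supported on trees $S^m\zeta$, $S^{m+1}\xi$ and $S^m[\sigma,\tau]$, so their supports are disjoint for different $m$. Hence $\|x^+\|=\Phi(t)$.

*Step 2: reduction to finite dimension.* For $n\ge2$, let $X_n$ be the span of those $e_\tau$ for which $\tau$ is built with at most $n$ operations. Let $\Pi_n$ be the coordinate projection onto $X_n$. On $X_n$ put $S_n=\Pi_nS$, $E_n=aS_n$ and $H_n=\Pi_nH$. Both operations increase the size of a tree, so

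$$\Pi_nE=E_n\Pi_n,\qquad\Pi_nH(v,v')=H_n(\Pi_nv,\Pi_nv').$$

Set $z^{(n)}=\Pi_nz$ and $\eta_n=\frac12L_0\|z^{(n)}\|^2e_\zeta$. Write $x^+(\eta)$ for the vector $x^+$ of Step 1, regarded as a continuous function of $\eta$. By the last display, formulas (2.7) applied in $X_n$ to $x,f_0,\eta_n,E_n,H_n$ produce $z^{(n)}$ and $\Pi_nx^+(\eta_n)$. Since $\eta_n\to\gamma e_\zeta$,

$$\|z^{(n)}\|\to s(t),\qquad\|\Pi_nx^+(\eta_n)\|\to\Phi(t).\tag{3.4}$$

*Step 3: construction of the operator.* Fix $\kappa>\kappa'>1$, and take $g$ from Lemma 3.1 with $\kappa'$ in place of $\kappa$. For $v\in X_n$ write

$$v=v_\xi e_\xi+\hat v,\qquad\psi(v)=\sum_\tau\operatorname{sgn}(z_\tau)v_\tau.$$

Then $\psi(e_\xi)=0$, $|\psi(v)|\le\|\hat v\|$ and $\psi(z^{(n)})=\|z^{(n)}\|$. Define

$$G(v)=v+g(v_\xi)e_{S\xi}-L_0v_\xi S_n\hat v-\tfrac12L_0\psi(v)^2e_\zeta.$$

For $\tau\ne\xi$ we have

$$\begin{aligned}(G'(v)-I)e_\xi&=g'(v_\xi)e_{S\xi}-L_0S_n\hat v,\\(G'(v)-I)e_\tau&=-L_0v_\xi S_ne_\tau-L_0\psi(v)\psi(e_\tau)e_\zeta.\end{aligned}$$

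Both vectors have norm at most $\kappa'L_0(|v_\xi|+\|\hat v\|)=\kappa'L_0\|v\|$. For $\sigma,\tau\ne\xi$,

$$\begin{gathered}G''(v)(e_\xi,e_\xi)=g''(v_\xi)e_{S\xi},\qquad G''(v)(e_\xi,e_\tau)=-L_0S_ne_\tau,\\ G''(v)(e_\sigma,e_\tau)=-L_0\psi(e_\sigma)\psi(e_\tau)e_\zeta.\end{gathered}$$

These vectors have norm at most $\kappa'L$. In an $\ell_1$ space, the norm of a linear or bilinear map is the supremum of the norms of its values on the unit vectors $e_\tau$. Thus $G$ is $\kappa'$-admissible. Furthermore,

$$I-G'(x)=E_n,\qquad G(x)-G'(x)x=f_0,\qquad z^{(n)}-G(z^{(n)})=\eta_n.$$

Since $z^{(n)}\ne x$, Lemma 3.2 gives a $\kappa$-admissible $F$ which satisfies the same three identities and has $F''(x)=H_n$. These are exactly the data (2.15)–(2.16). As in the proof of Theorem 2.2, method (1.2) started at $x$ therefore gives $z_0=z^{(n)}$ and $x_1=\Pi_nx^+(\eta_n)$.

*Step 4: rescaling.* Choose $\kappa>1$ so close to $1$ that

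$$\kappa s(t/\kappa)>s(t)-\varepsilon,\qquad\kappa\Phi(t/\kappa)>\Phi(t)-\varepsilon.$$

Carry out Steps 1–3 with $t/\kappa$ in place of $t$. By (3.4), for large $n$ the map $F_\kappa$ in (3.1) and the point $x_0=\kappa x$ have the required properties. ∎

**Corollary 3.4.** *Let $\alpha,\delta,\theta\in\mathbb R$ and $r<\rho<\infty$. There are an operator satisfying (2.10)–(2.12) and a point $x_0\in U(x^*,\rho)$ for which $x_1$ is undefined or lies outside $U(x^*,\rho)$.*

*Proof.* We use $1$-admissible maps restricted to $D=U(0,R)$.

If $r=R$, take $x_0\in U(0,\rho)\setminus D$.

If $r=r_1$, then $R<\infty$, and $s(t)>R$ for $r_1<t<\min\{\rho,1/L_0\}$. Theorem 3.3 gives an example with $z_0\notin D$.

If $r=r_2$, there is $t<\min\{\rho,1/L_0\}$ with $\Phi(t)>\rho$. For $\rho<1/L_0$ this follows from $\Phi(\rho)>\rho$ by continuity, and otherwise from the unboundedness of $\Phi$. Apply Theorem 3.3 at this $t$. ∎

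Under a sign condition on the parameters, the radius is optimal in a stronger sense.

**Theorem 3.5.** *Let $\alpha,\delta\ge0\ge\theta$. For every $\rho>r_2$ there is a $1$-admissible $F:\mathbb R\to\mathbb R$ with $F(\rho)\ne0$ such that method (1.2), started at $x_0=\rho$, gives $x_n=\rho$ for all $n$. Consequently, for these parameters $r$ is the largest radius for which (2.10)–(2.12) guarantee that the method is well defined and converges to $x^*$.*

*Proof.* Put $t=r_2$ and $\kappa=\rho/r_2$, and let $1<\kappa'<\kappa$. Take $g$ from Lemma 3.1 for $t$, $s=s(t)$ and $\kappa'$. The function $G(\sigma)=\sigma+g(\sigma)$ is $\kappa'$-admissible. By Lemma 3.2 there is a $\kappa$-admissible $F$ with

$$F'(t)=1-a,\qquad F(t)-tF'(t)=b_0,\qquad F''(t)=L,\qquad F(-s)=-s-\gamma.$$

These are the data (2.9). Starting from $x_0=t$ we therefore get $z_0=-s$ and $x_1=\Phi(t)=t$, although $F(t)=q\nu>0$. The function $F_\kappa$ proves the first assertion.

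After restriction to $U(0,R)$, this iteration is either undefined or constant. This proves the second assertion when $r=r_2$. The cases $r=R$ and $r=r_1$ were treated in the proof of Corollary 3.4. ∎

For the remaining real parameters, we do not determine whether all orbits starting in a somewhat larger ball must converge once they are allowed to leave that ball.

Finally, the order three is attained along an entire orbit of a single function.

**Example 3.6.** Let $G(\sigma)=\sigma-\sigma^2/2$ and $0<t_0\le1/4$, and define

$$N_n=\frac{t_n^2}{2(1-t_n)},\qquad t_{n+1}=\frac{t_nN_n+N_n^2/2}{1-t_n}.$$

Then $0<t_{n+1}<t_n^3$, so the intervals $J_n=(t_n/2,3t_n/2)$ are disjoint. Lemma 3.2, with $L_0=L=1$, $\kappa=2$ and $H=0$, gives smooth functions $\varphi_n$ supported in $J_n$ such that

$$\varphi_n(t_n)=\varphi_n'(t_n)=0,\qquad\varphi_n''(t_n)=1,\qquad|\varphi_n'|\le t_n^2,\qquad|G''+\varphi_n''|\le2.$$

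The function $F=G+\sum_n\varphi_n$ is smooth away from $0$. Near $0$ we have $F(\sigma)=G(\sigma)+O(|\sigma|^3)$ and $F'(\sigma)=G'(\sigma)+O(\sigma^2)$. Hence $F$ is twice differentiable on $\mathbb R$ and satisfies (2.10)–(2.12) with $L_0=L=2$.

Since $F''(t_n)=0$, method (1.2) started at $t_0$ has $A_n=B_n=0$, $z_n=-N_n$ and $x_n=t_n$, whatever the parameters. Therefore $x_{n+1}/x_n^3\to1/2$.

## 4. Numerical examples

The first two examples are those of [2]. In both, we bound $r$ from below by means of $\bar\Phi$.

**Example 4.1.** Let $X=Y=\mathbb R^3$ with the maximum norm, $D=U(0,1)$, $x^*=0$ and

$$F(v)=\Big(e^{v_1}-1,\ \frac{e-1}2v_2^2+v_2,\ v_3\Big)^T.$$

Then $R=1$, $L_0=e-1$ and $L=M=e^{1/L_0}$. For $\alpha=1/(ML)$ and $\delta=\theta=1/2$ we find $s(0.187)\approx0.097$ and $\bar\Phi(0.187)\approx0.185$. Hence

$$r>0.187.$$

The radius reported in [2] is $0.0526$. The corrected radius of Remark 2.3(c) is below $0.1$, since $\hat g_2(0.1)\approx1.17$.

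**Example 4.2.** Let $F(x)=x^3\ln x^2+x^5-x^4$ on $D=(-1/2,5/2)$, with $F(0)=0$, $x^*=1$ and $R=3/2$. As in [2], take $L_0=L\approx96.663$, $\alpha=1/(1.6631L)$ and $\delta=\theta=1/2$. Then $Ls(0.34/L)\approx0.148$ and $L\bar\Phi(0.34/L)\approx0.292$, so

$$r>0.34/L>0.0035.$$

The radius reported in [2] is $0.0006$.

**Example 4.3.** Let $L_0=L$, $R=\infty$ and $\alpha=1$. The table lists $Lr$, truncated to three decimals. By Theorem 3.5 these radii of convergence are optimal. By Remark 2.3(b), they are also lower bounds for $Lr$ when the sign of $\theta$ is reversed.

| | $\theta=0$ | $\theta=-1$ | $\theta=-2$ |
|---|---|---|---|
| $\delta=0$ | 0.326 | 0.300 | 0.284 |
| $\delta=1/2$ | 0.309 | 0.284 | 0.270 |
| $\delta=1$ | 0.293 | 0.270 | 0.257 |

**Example 4.4.** We show that [2, Theorem 2.1] does need a correction. Let $\alpha=4$, $\delta=\theta=0$, $L_0=L$ and $\rho=1/(4L)$. Then $Ls(\rho)=29/108$ and $L\Phi(\rho)\approx0.2955>1/4$, so $\rho>r_2$. By Theorem 3.5, there is a $1$-admissible scalar function for which $\rho$ is a fixed point of (1.2) but not a zero.

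For $L<1/4$, this function satisfies the hypotheses of [2, Theorem 2.1] with $D=\mathbb R$ and $M=2$. The functions $g_1,g_2$ printed in [2] are increasing, and

$$g_1(\rho)\to\frac16,\qquad g_2(\rho)\to\frac{209}{216}\qquad\text{as }L\to0.$$

Thus, for small $L$, the ball defined by the printed functions contains the point $\rho$, from which the method does not converge to $x^*$.
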